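# The Temperature Law of Tree Speculative Decoding: When Sampling Outruns Greedy Decoding under Gaussian Logit Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic draft trees slow down as the sampling temperature rises, and methods such as RheoSampling recover part of the loss. We ask how much can be recovered. We allow an arbitrary draft model, assume that the target logits differ from it by independent Gaussian errors of size $\sigma$, and measure speed in tokens per target pass with $N$ nodes per pass.

At temperature $T$, let $\nu$ be the fraction of generated positions whose two largest draft logits are within $\sigma+T$, and let $\kappa=\sigma/(\sigma+T)$. We assume a regularity condition on the logit gaps, a long text, and $N\ge(\nu\kappa^2)^{-2}$. The best speeds of one-hot verification, layerwise verification and unrestricted lossless decoding are then, up to constants,

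$$\frac{\ln N}{\nu},\qquad \frac{\ln N}{\nu\kappa},\qquad \frac{\ln N}{\nu\kappa^2}.$$

When near-ties have positive density, one-hot trees are therefore $\Theta(1+T/\sigma)$ times slower than greedy decoding, and the best layerwise methods match greedy decoding up to constants. The best lossless sampler is $\Theta(1+T/\sigma)$ times *faster* than the best greedy decoder. For i.i.d. contexts with generic ties we obtain the exact limiting ratios. We also show that one sampled child per node attains the optimal leading constant as $N\to\infty$.

## 1 Introduction

Speculative decoding [2, 3] lets a target model check many drafted tokens in one pass. Dynamic trees such as EAGLE-2 [4] spend their budget on the most probable continuations. They work best under greedy decoding and lose speed at positive temperature.

Hu et al. [1] trace this loss to the *one-hot dilemma*: a deterministically chosen candidate must be verified as a point mass. Their method, RheoSampling, places one sampled token in each candidate pool and verifies the tree layer by layer. DICE [7] instead shows the sampling noise to the drafter. Both narrow the gap to greedy decoding. This leaves two questions. Is greedy speed the ceiling? And is one sampled token per node enough?

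We answer both in a model where the drafter knows the target logits up to independent errors. With generic ties, greedy speed is essentially the ceiling for layer-by-layer verification. It is not the ceiling for lossless decoding, and one sampled token per node suffices to reach the true optimum at large budgets.

Our contributions are as follows.

- **A temperature law.** Under Gaussian errors and a gap regularity condition, we determine the optimal speed of three classes of decoders up to vocabulary-independent constants, for long texts and polynomially large budgets (Theorem 3). The draft model is arbitrary, and the upper bounds cover adaptive decoders that keep state across passes.
- **Optimality of one sample per node.** For any independent errors, a tree with a self-adjusting rheostat attains the optimal speed to first order as the budget grows (Theorems 1 and 2).
- **Exact comparison with greedy decoding.** For accurate drafters with i.i.d. contexts and generic ties, the three speed ratios converge to explicit functions of $T/\sigma$. The layerwise ratio is exactly $1$, and the unrestricted ratio exceeds $1$ (Theorem 5).
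- **Greedy decoding is a local minimum of speed.** For every finite-context drafter and every Gaussian error size, a small positive temperature strictly increases the optimal large-budget speed (Theorem 6).

## 2 Preliminaries

### 2.1 Tree-Based Speculative Decoding

**Models.** We generate $n$ tokens from a vocabulary of size $V\ge2$. A *context* is a string $u$ of length less than $n$. The draft logits $d=(d_u)$ are arbitrary. They may be fixed, or random with any dependence across contexts.

In the **Gaussian model**, the target's next-token distribution is

$$p_u=\operatorname{softmax}\big((d_u+\sigma\xi_u)/T\big),$$

where $\sigma>0$ and the $\xi_u$ are i.i.d. standard Gaussian vectors independent of $d$. At $T=0$, $p_u$ is the point mass at the largest logit. More generally, in an **independent-error model**, $p_u$ is any function of $d$ and a hidden variable $\xi_u$, and the $\xi_u$ are independent given $d$.

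The calibrated draft is $q_u=\mathbb E[p_u\mid d]$. We assume it has full support, which is automatic in the Gaussian model. For a string $x$, we write $p(x)$ and $q(x)$ for the products of next-token probabilities. Independence gives $\mathbb E[p(x)\mid d]=q(x)$. Hence the average of a quantity $f_u(d)$ along the generated text is

$$\langle f\rangle=\frac1n\,\mathbb E\sum_{|u|<n}q(u)f_u .$$

**Decoders.** A decoder knows $d$ and has an independent random seed $\omega$. In each *pass* it chooses at most $N$ contexts, using everything seen so far, and learns $\xi_u$ at each of them. The evaluated contexts must form a prefix-closed set after every pass.

The decoder outputs a string $X$ of length $n$ after evaluating all its proper prefixes. It is *lossless* if $\Pr(X=x\mid d,\xi)=p(x)$. Its *speed* is $n/\mathbb E R$, where $R$ is the number of passes.

### 2.2 Sampling and Verification Strategies

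We compare three nested classes of lossless decoders.

**One-hot (class 0).** The token after $u$ is $\arg\max(d_u+\sigma\xi_u+TG_u)$, where the standard Gumbel vector $G_u$ is drawn only when $u$ is evaluated. In distribution, this is what top-$K$ verification does. The trees may be chosen in any way.

**Layerwise (class 1).** The token $\phi_u$ after $u$ is a function of $\omega$, $d$, and the errors at contexts that are not proper extensions of $u$. Thus the verifier does not look below a node before deciding at that node. This class contains standard speculative sampling, SpecInfer [5], shared-noise methods [6, 7], and RheoSampling with any rheostat and any lossless proxy.

**Unrestricted (class 2).** All lossless decoders.

Let $S_j$ be the supremum of the speed over class $j$. At $T=0$ the classes coincide, and we call their common value $S_{\rm gr}$.

Logarithms are natural, $h$ is the binary entropy, and $\psi(x)=1/(1+e^{-x})$. We write

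$$H_u=H(q_u),\qquad I_u=\mathbb E[\mathrm{KL}(p_u\|q_u)\mid d]=H_u-\mathbb E[H(p_u)\mid d].$$

## 3 Method

### 3.1 Why Layerwise Verification Stalls

The following picture is informal. Consider a position with two competing tokens. A one-hot tree must guess whenever their gap is below about $\sigma+T$.

If the drafter sees the sampling noise, it must guess only when the *perturbed* gap is below about $\sigma$. This removes all but a fraction $\kappa$ of the guesses. However, it recreates the greedy problem with shifted logits.

A verifier that weighs whole paths can do better. At these positions $p_u$ and $q_u$ differ by about $\kappa$, with random signs. The differences largely cancel along a path, so each costs only about $\kappa^2$.

### 3.2 Tree Construction: A Self-Adjusting Rheostat

Fix integers $M$ and $L$. Within a round, strings and probabilities are taken relative to the committed prefix. If fewer than $L$ tokens remain, we reduce $L$ accordingly.

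**Deterministic crown.** The *crown* is $\{x:|x|<L,\ q(x)\ge1/M\}$. The *frontier* consists of the children of crown nodes that lie outside the crown. Every string of length $L$ has exactly one prefix in the frontier. A frontier node is *light* if $q(x)<1/M$. All other frontier nodes have length $L$.

**Strata.** Each non-light frontier node forms its own stratum. The light nodes are first grouped into bundles:

- In the *one-sample version*, a bundle consists of all light children of one crown node. Put $D=V+1$.
- In the *multi-sample version*, a bundle is a single light node. Put $D=2$.

Add bundles to a stratum until its $q$-mass reaches $1/M$, then start a new stratum. This gives at most $M$ light strata, each of mass less than $D/M$.

**Sampled chains.** Independently for each stratum $A$, draw $y_1\in A$ with probability proportional to $q$. Extend it one token at a time under $q$, obtaining strings $y_1,\dots,y_k$ with $|y_k|=L$.

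The pass evaluates the crown and the chain nodes of length less than $L$. These are at most $2ML$ contexts.

In the one-sample version, the children of every node are its top $m$ tokens and at most one token sampled from the remaining tail. This is the pool of [1] without fill tokens, with the rheostat $m$ set separately at each node by the threshold $1/M$.

### 3.3 Verification: Carrying Weight Down the Tree

For a chain in stratum $A$, let $P_i$ and $Q_i$ be the target and draft laws of $y_i$ given $y_{i-1}$. For $i=1$ these are $p(\cdot)/p(A)$ and $q(\cdot)/q(A)$ on $A$. All of them are known after the pass.

> **Algorithm 1.** Set $\tau=1$. For each stratum $A$ with $p(A)>0$, in a fixed order:
>
> 1. Set $b_0=p(A)/\tau$, and $b_i=\min\{1,\ b_{i-1}P_i(y_i)/Q_i(y_i)\}$ for $i=1,\dots,k$.
> 2. With probability $b_k$, return $y_k$.
> 3. For $i=k,\dots,1$, put $a_i=\sum_z\min\{b_{i-1}P_i(z),Q_i(z)\}$. Return $z$ with probability $(b_{i-1}P_i(z)-Q_i(z))_+/(1-a_i)$, and continue with the remaining probability.
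> 4. Set $\tau\leftarrow\tau-p(A)$.

Steps 1–3 are block verification [8], started from a weight below one as in traversal verification [9]. The crown makes this initial weight small, so a chain can absorb a large likelihood ratio before it is cut.

## 4 Theoretical Guarantees

Our first result needs no model of the errors.

**Theorem 1 (Losslessness and pass count).** *For every target $p$ and every full-support draft $q$, repeated rounds of Algorithm 1 output a sample from $p$. If $0<\varepsilon<1$ and $\varepsilon M>eD$, then*

$$(1-\varepsilon)\,\mathbb E R\le\Big\lceil\frac nL\Big\rceil+\frac{\mathrm{KL}(p\|q)}{\ln\big(\varepsilon M/(eD)\big)},$$

*where the divergence is between the laws of the whole text.*

**Theorem 2 (One sample per node suffices).** *In any independent-error model, the one-sample version with suitable $M,L$ uses at most $N$ contexts per pass and satisfies*

$$\frac{\langle I\rangle}{\ln(1+VN)}\le\frac1{S_2}\le\frac{\mathbb E R}{n}\le(1+o(1))\Big(\frac{\langle I\rangle}{\ln N}+\frac1{\ln^2N}+\frac1n\Big)$$

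*as $N\to\infty$, where the $o(1)$ term depends only on $N$ and $V$. In particular, its speed is $(1-o(1))S_2$ if $V$ is fixed, $\langle I\rangle$ stays bounded away from zero, and $n/\ln N\to\infty$.*

We now turn to the Gaussian model. Let $v_u^*$ be a maximizer of $d_u$, and define

$$s=\sigma+T,\qquad \kappa=\sigma/s,\qquad g_u(v)=d_u(v_u^*)-d_u(v),$$

$$g_u=\min_{v\ne v_u^*}g_u(v),\qquad \nu=\langle\mathbf 1\{g\le s\}\rangle,\qquad Z_u=\sum_{v\ne v_u^*}e^{-g_u(v)/(2s)}.$$

Thus $\nu$ is the frequency of near-ties along the text generated at temperature $T$. For $B\ge1$, call the instance **$B$-regular** if $\nu>0$ and $\langle Z\rangle\le B\nu$. This says that near-ties account for a constant share of the competition faced by the top token.

**Theorem 3 (Temperature law).** *Consider a $B$-regular instance of the Gaussian model with $T\ge0$. Let $j\in\{0,1,2\}$ and $r_j=\nu\kappa^j$. If $N\ge\max\{2,r_j^{-2}\}$ and $n\ge(\ln N)/r_j$, then*

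$$c_B\,\frac{\ln N}{\nu\kappa^j}\le S_j\le C_B\,\frac{\ln N}{\nu\kappa^j}.$$

*The positive constants $c_B,C_B$ depend only on $B$.*

**Proof sketch.** (i) Give each tree edge a nonnegative score whose conditional mean is at most one. A pass can then add only about $\ln N$ to the expected log-score of the output, however its tree is chosen. (ii) For each class, losslessness forces a suitable log-score to grow at rate $\Omega(r_j)$. For layerwise decoders this follows from a convex-order bound on what any seed can reveal about the next token. (iii) The matching decoders are the crown, the crown with shared noise, and the multi-sample version of Algorithm 1. Full proofs are in Appendices A–C.

## 5 Impact of Temperature

Throughout this section we use the Gaussian model. Applying Theorem 3 at two temperatures gives the comparison with greedy decoding.

**Corollary 4.** *Suppose the hypotheses of Theorem 3 hold at temperatures $0$ and $T$, and that $s^\alpha/B\le\nu\le Bs^\alpha$ at both. Then, with constants depending only on $B$,*

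$$S_j/S_{\rm gr}=\Theta\big((1+T/\sigma)^{\,j-\alpha}\big).$$

Here $\alpha$ is a margin exponent in the sense of [17]. A gap with positive density at zero has $\alpha=1$, which gives the following picture.

| Verification | Best speed | Relative to greedy |
|---|---|---|
| One-hot | $\Theta\big(\ln N/(\sigma+T)\big)$ | $\Theta\big((1+T/\sigma)^{-1}\big)$ |
| Layerwise | $\Theta(\ln N/\sigma)$ | $\Theta(1)$ |
| Unrestricted | $\Theta\big((\sigma+T)\ln N/\sigma^2\big)$ | $\Theta(1+T/\sigma)$ |

**Example: Zipf tails.** Let all draft logits be i.i.d. standard exponential, and let $s\le1/4$. The successive gaps from the top are independent exponentials of rates $1,2,\dots$. Hence $\nu=1-e^{-s}$, and

$$\langle Z\rangle\le\sum_{k\ge1}\prod_{i\le k}\frac{i}{i+1/(2s)}\le2s\sum_{k\ge1}\frac6{(k+1)(k+2)}=6s.$$

So $\alpha=1$ and $B=7$ work for every vocabulary size. With $T$ fixed and $\sigma\to0$, sampling is faster than greedy decoding by an unbounded factor, at a budget of order $\sigma^{-4}$.

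**Exact ratios.** Let $\zeta$ be standard normal and $\eta$ an independent standard logistic variable. Let $F_t$ be the distribution function of $\sqrt2\,\zeta+t\eta$, and put

$$\mathcal A(t)=\int_{\mathbb R}h(F_t(y))\,dy.$$

**Theorem 5 (Universal curves).** *Let the vectors $d_u$ be i.i.d. with a fixed law. Let $g$ and $g'$ be the gaps from the largest draft logit to the second and third largest, with $g'=\infty$ if $V=2$. Assume that, as $y\downarrow0$,*

$$\Pr(g\le y)=\rho y+o(y)\ \text{ with }\rho>0,\qquad \Pr(g'\le y)=o(y).$$

*Fix $t>0$ and set $T=t\sigma$. Taking upper or lower limits as $n\to\infty$, then $N\to\infty$, then $\sigma\to0$,*

$$\frac{S_0}{S_{\rm gr}}\to\frac{\mathcal A(0)}{\mathcal A(t)}<1,\qquad \frac{S_1}{S_{\rm gr}}\to1,\qquad \frac{S_2}{S_{\rm gr}}\to\frac{\mathcal A(0)}{\mathcal A(t)-\pi^2t/3}>1.$$

The limits depend neither on the vocabulary nor on the law of the logits. In this regime no rheostat, proxy or token-level transport plan beats greedy decoding at leading order. By Theorem 2, one sample per node with Algorithm 1 does.

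**Inaccurate drafters.** A gain over greedy decoding does not require small $\sigma$.

**Theorem 6 (Greedy decoding is a local minimum).** *Fix any $\sigma>0$ and any deterministic draft model whose logits depend only on the last $k$ tokens. There are $c,T_0>0$ such that, for $0<T<T_0$,*

$$\liminf_{N\to\infty}\ \liminf_{n\to\infty}\ S_2/S_{\rm gr}\ge1+cT.$$

**Small budgets.** For log-concave logits, temperature need not cost anything at any budget.

**Proposition 7.** *If all draft logits $d_u(v)$ are i.i.d. with a log-concave density, then $S_1\ge S_{\rm gr}$ for every $\sigma,T,N,n$ and $V$.*

These three results are proved in Appendix D.

## 6 Related Work

**Speculative decoding and tree structures.** Pankratov and Alistarh [11] prove that deterministic trees achieve about $\ln N$ divided by the entropy when contexts are i.i.d. Pan [12] studies cross-entropy rates. Kobus and Gündüz [13] relate token-level trees to Tunstall codes and channel simulation, and bound their rate in terms of KL divergence. Our crown and its analysis are of the same Tunstall type. The contribution here is to determine how the optimum of each verification class depends on temperature and to compare it with greedy decoding.

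**Verification strategies.** The hybrid pool and the rheostat come from [1]. Shared Gumbel noise is used in [6, 13], and DICE [7] uses it to shape the tree. Our class-1 construction is an idealized form of that idea. Algorithm 1 combines the weights of [8, 9] with stratified drafts, an idea also found in arithmetic sampling [16]. Other sequence-level verifiers appear in [10, 19].

**Information theory.** Mutual information is the classical rate of channel simulation with shared randomness [15]. The integral $J_u$ in Appendix B is the binary case of a lower bound of Li and El Gamal [14]. The linear growth of entropy behind Theorem 6 is the two-level mechanism known from glasses [20].

## 7 Conclusion

Under independent Gaussian logit errors and regular gaps, one-hot verification loses a factor of order $(1+T/\sigma)^2$ at sufficiently large budgets. Layerwise methods can recover one factor of $1+T/\sigma$, which with generic ties restores greedy speed. The second factor requires a verifier that looks below a node before deciding. As the budget grows, one sampled child per node is enough to obtain it.

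## Appendix A: Losslessness and Pass Counts

### A.1 Proof of Theorem 1

Call a returned block *completed* once it has been extended to length $L$ by sampling from $p$.

**Step 1: One chain.** The probabilities in step 3 of the algorithm sum to $(b_{i-1}-a_i)/(1-a_i)\le1$.

We claim the following for $i=k,\dots,0$. Given $y_1,\dots,y_i$, step 2 and iterations $k,\dots,i+1$ of step 3 return with total probability $b_i$. Given a return, the completed block has law $p(\cdot\mid y_i)$, read as $p(\cdot\mid A)$ when $i=0$.

For $i=k$ this is step 2. Assume the claim for $i$ and average over $y_i\sim Q_i$. The earlier steps give mass $\min\{b_{i-1}P_i(z),Q_i(z)\}$ to each $z$, followed by a continuation from $p$. So iteration $i$ is reached with probability $1-a_i$, and in particular never if $a_i=1$.

The probabilities used in iteration $i$ do not depend on $y_i,\dots,y_k$. It therefore adds mass $(b_{i-1}P_i(z)-Q_i(z))_+$ to $z$. The total is $b_{i-1}P_i(z)$, which proves the claim for $i-1$.

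**Step 2: All strata.** The chains are independent. By induction, stratum $A$ is reached with probability equal to its value of $\tau$, and it returns with overall probability $\tau b_0=p(A)$. Hence the completed block has law $p$. Induction on the number of remaining tokens shows that the whole output has law $p$.

**Step 3: Short blocks.** Write $\Lambda(z)=p(z)/q(z)$. If step 3 returns $z$, then $b_{i-1}P_i(z)>Q_i(z)$. This cannot happen in a non-light stratum, where $k=1$ and $P_1=Q_1$. Since $b_{i-1}\le b_0\prod_{l<i}P_l(y_l)/Q_l(y_l)$, we obtain

$$1<\frac{p(A)}\tau\cdot\frac{p(z)/p(A)}{q(z)/q(A)}=\frac{q(A)\Lambda(z)}\tau.$$

Put $\lambda=\varepsilon M/D$. Every round is thus of at least one of three types:

1. It returns a full-length block. There are at most $\lceil n/L\rceil$ such rounds.
2. It reaches a stratum with $\tau<\varepsilon$. The expected number of such rounds is at most $\varepsilon\,\mathbb E R$.
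3. It returns a block with $\Lambda>\lambda$.

**Step 4: Counting the third type.** Let $w(z)$ be the probability that a given round returns $z$. By Step 2, $\sum_{z\preceq x}w(z)/p(z)=1$ for every length-$L$ string $x$ with $p(x)>0$. Here and below, terms with $p(z)=0$ are omitted.

If $p(x)=0$, the sum is at most one, because the positive-mass prefixes of $x$ are also prefixes of a positive-mass string. Averaging over $x\sim q$ gives $\mathbb E[1/\Lambda]\le1$ for the returned block.

The function $\ln\Lambda-1+1/\Lambda$ is nonnegative, and it exceeds $\ln\lambda-1$ when $\Lambda>\lambda$. So in each round, conditionally on the past,

$$\mathbb E\ln\Lambda\ge(\ln\lambda-1)\Pr(\Lambda>\lambda).$$

The values of $\ln\Lambda$ over all rounds sum to $\ln(p(X)/q(X))$, whose mean is $\mathrm{KL}(p\|q)$. Adding the three counts proves the theorem. ∎

### A.2 Crown Decoders

In the Gaussian model, let $q_u^G$ be the law of $\arg\max(d_u+\sigma\xi_u+TG_u)$ given $(d,G_u)$. Put $\Gamma_u=\mathbb E[H(q_u^G)\mid d]$. Concavity gives $\Gamma_u\le H_u$.

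**Lemma 8.** *If $M\ge2$ and $ML\le N$, then*

$$\frac1{S_0}\le\frac1L+\frac1n+\frac{\langle H\rangle}{\ln M},\qquad \frac1{S_1}\le\frac1L+\frac1n+\frac{\langle\Gamma\rangle}{\ln M}.$$

*Proof.* Evaluate only the crown, and follow the Gumbel-max tokens to the frontier. Each block has full length or has $q$-probability below $1/M$. Hence

$$R\le\lceil n/L\rceil+\frac{\ln(1/q(X))}{\ln M},$$

and $\mathbb E\ln(1/q(X))=n\langle H\rangle$. For the second bound, put all the $G_u$ in the seed and build the crown from $q^G$. ∎

## Appendix B: Limits on Every Decoder

### B.1 What One Pass Can Contribute

Let $\mathcal G_u$ be the $\sigma$-field generated by $\omega$, $d$, and all $\xi_y$ such that $u$ is not a prefix of $y$.

**Lemma 9.** *Consider an independent-error model. At each context $u$, partition the vocabulary into at most $K$ classes, depending on $d$. Let $e_u(v)\ge0$ be constant on classes and measurable with respect to $(\mathcal G_u,\xi_u)$, with $\mathbb E[e_u(v)\mid\mathcal G_u]\le1$. Then every decoder satisfies*

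$$\mathbb E\sum_{i=1}^n\ln e_{X_{<i}}(X_i)\le\mathbb E R\cdot\ln(1+KN).$$

*Proof.* Fix a pass number $l$, and call a context *new* if it is first evaluated in that pass. For a new context $u$, let $y(u)$ be its shortest new prefix. By prefix-closure, all contexts between $y(u)$ and $u$ are new.

For each new $u$ and each class at $u$, multiply the scores along the path from $y(u)$ to $u$ by the score of that class. Let $W_l$ be the sum of these products.

Fix $y\preceq u$. The event that $u$ is new and $y(u)=y$ belongs to $\mathcal G_y$, since the decoder chooses that pass before seeing any error at or below $y$. For each context $x$ on the path, this event and the scores at earlier contexts are $\mathcal G_x$-measurable.

Conditioning successively from $u$ back to $y$, the expectation of the product on this event is at most the probability of the event. Summing over $y$, $u$ and the classes gives $\mathbb E W_l\le KN\Pr(R\ge l)$.

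The new prefixes of $X$ form a consecutive segment, possibly empty. Their total log-score is at most $\ln(1+W_l)$. By Jensen's inequality conditional on $R\ge l$, its mean is at most $\Pr(R\ge l)\ln(1+KN)$. Now sum over $l$. ∎

### B.2 Scores for the Three Classes

Write $P_u=p_u(v_u^*)$ and $Q_u=q_u(v_u^*)$, and let $\mathrm{kl}$ be the binary divergence. Define

$$H_u^{\rm b}=h(Q_u),\qquad I_u^{\rm b}=\mathbb E[\mathrm{kl}(P_u\|Q_u)\mid d],\qquad J_u=\int_0^1h\big(\Pr(P_u>w\mid d)\big)\,dw.$$

Jensen's inequality gives $J_u\le h(Q_u)\le H_u$.

**Lemma 10.** *The first bound below holds in every independent-error model, and all five hold in the Gaussian model:*

$$S_2\le\frac{\ln(1+VN)}{\langle I\rangle},\qquad S_0\le\frac{\ln(1+VN)}{\langle H\rangle},$$

$$S_2\le\frac{\ln(1+2N)}{\langle I^{\rm b}\rangle},\qquad S_0\le\frac{\ln(1+2N)}{\langle H^{\rm b}\rangle},\qquad S_1\le\frac{\ln(1+2N)}{\langle J\rangle}.$$

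*Proof.* **Unrestricted decoders.** Take $e_u(v)=p_u(v)/q_u(v)$. By losslessness, the left side of Lemma 9 is $\sum_u\mathbb E[p(u)\,\mathrm{KL}(p_u\|q_u)]$. This equals $n\langle I\rangle$, because $p(u)$ and $p_u$ are independent given $d$. Using likelihood ratios of the two classes $\{v_u^*\}$ and its complement gives the bound with $I^{\rm b}$.

**One-hot decoders.** Regard $(\xi_u,G_u)$ as the hidden variable, and the point mass at the Gumbel-max token as the target distribution. The calibrated draft is still $q_u$. The preceding bounds apply, with $I$ and $I^{\rm b}$ replaced by $H$ and $H^{\rm b}$.

**Layerwise decoders.** Put $\beta_u=\mathbf 1\{\phi_u=v_u^*\}$ and $\mu_u=\mathbb E[\beta_u\mid\mathcal G_u]$. Give the top token the score $\beta_u/\mu_u$ and all other tokens the score $(1-\beta_u)/(1-\mu_u)$, with $0/0=0$.

Because the decoder is layerwise, the event $\{u\preceq X\}$ belongs to $\mathcal G_u$. So context $u$ contributes $\mathbb E[\mathbf 1\{u\preceq X\}h(\mu_u)]$ to the expected log-score.

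Condition on $d$ and on $\{u\preceq X\}$, which has probability $q(u)$. The error $\xi_u$ keeps its law and remains independent of $\mathcal G_u$. Losslessness gives $\Pr(\beta_u=1\mid\xi_u)=P_u$.

Let $\mu^*(w)=\Pr(P_u>w)$. For $c\in[0,1]$, put $a=\Pr(\mu_u>c)$. Then

$$\begin{aligned}\mathbb E(\mu_u-c)_+&=\Pr(\mu_u>c,\ \beta_u=1)-ca\\&\le\mathbb E\min\{a,P_u\}-ca\\&=\int_0^a(\mu^*(w)-c)\,dw\ \le\ \int_0^1(\mu^*(w)-c)_+\,dw.\end{aligned}$$

Also $\mathbb E\mu_u=\int_0^1\mu^*$. Hence $\mu_u$ is dominated in convex order by $\mu^*$ evaluated at a uniform point. Since $h$ is concave, $\mathbb E h(\mu_u)\ge J_u$. Lemma 9 with $K=2$ finishes the proof. ∎

### B.3 Proof of Theorem 2

The first inequality is Lemma 10. For the last, apply Theorem 1 with

$$L=\lceil\ln^2N\rceil,\qquad M=\lfloor N/(2L)\rfloor,\qquad \varepsilon=1/\ln N,$$

and average over the model. The chain rule gives $\mathbb E\,\mathrm{KL}(p\|q)=n\langle I\rangle$. ∎

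## Appendix C: Proof of the Temperature Law

In the next two lemmas we fix $d$ and a context, and drop the context from the notation. The letters $c,c_1,c_2$ denote positive constants depending only on $B$.

### C.1 Upper Estimates

**Lemma 11.** *We have $H\le10Z$, $\ \Gamma\le100\kappa Z$, and $I\le48\kappa^2Z$.*

*Proof.* **The bound on $H$.** For $v\ne v^*$, the Gumbel-max representation gives $q(v)\le\Pr(\sqrt2\,\sigma\zeta+T\eta\ge g(v))$. Recall that $\mathbb E e^{x\eta}=\pi x/\sin(\pi x)$ for $|x|<1$. A Chernoff bound with parameter $3/(4s)$ yields

$$q(v)\le e^{9/16}\,\frac{3\pi/4}{\sin(3\pi/4)}\,e^{-3g(v)/(4s)}\le6e^{-3g(v)/(4s)}.\tag{1}$$

Since $-q(v^*)\ln q(v^*)\le1-q(v^*)$ and $1+\ln(1/x)\le3x^{-1/3}$,

$$H\le\sum_{v\ne v^*}q(v)\Big(1+\ln\frac1{q(v)}\Big)\le3\sum_{v\ne v^*}q(v)^{2/3}\le10Z.$$

**The bound on $\Gamma$.** If $T\le4\sigma$, then $\kappa\ge1/5$, and $\Gamma\le H$ suffices.

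Otherwise, put $d'=d+TG$ and $\Delta_v=\max_{w\ne v}d'(w)-d'(v)$. The bound on $H$, applied to $d'$ at temperature zero, gives

$$\Gamma\le10\sum_v\mathbb E\big[e^{-\Delta_v/(2\sigma)};\ \Delta_v>0\big].$$

Let $a=\operatorname{softmax}(d/T)$. The variable $\Delta_v/T$ is logistic with center $\ln((1-a_v)/a_v)$. Its density at $y\ge0$ is at most $e^ya_v(1-a_v)$. So the $v$-th expectation is at most

$$\frac{a_v(1-a_v)}{T/(2\sigma)-1}\le\frac{4\sigma}T\,a_v(1-a_v).$$

Finally, $\sum_va_v(1-a_v)\le2(1-a_{v^*})\le2Z$ and $\sigma/T\le5\kappa/4$.

**The bound on $I$.** If $T\le\sigma$, then $\kappa\ge1/2$, and $I\le H$ suffices.

Otherwise, let $p'$ come from an independent error $\xi'$. Convexity gives $I\le\mathbb E\,\mathrm{KL}(p\|p')$. Moreover,

$$\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=\frac\sigma T\,(p-p')\cdot(\xi-\xi').$$

Taking expectations and using Gaussian integration by parts,

$$\mathbb E\,\mathrm{KL}(p\|p')=\frac{\sigma^2}{T^2}\,\mathbb E\sum_vp(v)(1-p(v))\le\frac{2\sigma^2}{T^2}(1-Q).$$

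By (1), $1-Q\le6Z$. Also $\sigma/T\le2\kappa$. ∎

### C.2 Lower Estimates

**Lemma 12.** *If $g\le s$ and $Z\le2B$, then $H^{\rm b}\ge c$, $\ J\ge c\kappa$, and $I^{\rm b}\ge c\kappa^2$.*

*Proof.* Write $P=\psi\big((U+\sigma\xi(v^*))/T\big)$, where

$$U=-T\ln\sum_{v\ne v^*}e^{(-g(v)+\sigma\xi(v))/T}$$

is independent of $\xi(v^*)$. At $T=0$, read these expressions as their limits.

**Step 1: $U$ is often of order $s$.** With probability $1/2$ the runner-up has a nonnegative error, and then $U\le s$. Since $T\le2s$,

$$\mathbb E e^{-U/(2s)}\le\sum_{v\ne v^*}\mathbb E e^{(-g(v)+\sigma\xi(v))/(2s)}\le2Be^{1/8}.$$

Put $K=2\ln(10B)$. Markov's inequality gives $\Pr(U<-Ks)<1/4$. Hence $\Pr(|U|\le Ks)\ge1/4$.

**Step 2: The error of the top token moves $P$.** Fix $U$ with $|U|\le Ks$, and let $P_\pm=\psi\big((U\pm(2K+1)\sigma)/T\big)$.

- If $T\le\sigma$, then $|U|\le2K\sigma$. So $P_+\ge\psi(1)$ and $P_-\le\psi(-1)$.
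- If $T>\sigma$, then $|U|/T\le2K$. So $P_+-P_-\ge(\sigma/T)\psi'(2K+1)$, and both $P_+$ and $1-P_-$ are at least $\psi(-2K)$.

In both cases $P_+-P_-\ge c_1\kappa$, $P_+\ge c_1$ and $1-P_-\ge c_1$. Given $U$, each of the events $P\ge P_+$ and $P\le P_-$ has probability at least $c_2=\Pr(\zeta\ge2K+1)$. Therefore

$$\min\{Q,1-Q\}\ge\frac{c_1c_2}4,\qquad \mathbb E|P-y|\ge\frac{c_1c_2\kappa}4\quad\text{for every real }y.$$

**Step 3: The three bounds.** The first inequality bounds $H^{\rm b}$. Pinsker's inequality gives $I^{\rm b}\ge2(\mathbb E|P-Q|)^2$. Since $h(x)\ge2x(1-x)$, an independent copy $P'$ of $P$ satisfies

$$J\ge2\int_0^1\Pr(P>w)\Pr(P\le w)\,dw=\mathbb E|P-P'|\ge\frac{c_1c_2\kappa}4.\qquad∎$$

### C.3 Proof of Theorem 3

**Upper bounds.** The average $\langle\cdot\rangle$ is an expectation under a probability measure. By regularity and Markov's inequality, contexts with $Z>2B$ have measure at most $\nu/2$. So Lemma 12 applies on a set of measure at least $\nu/2$.

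It follows that $\langle H^{\rm b}\rangle$, $\langle J\rangle$ and $\langle I^{\rm b}\rangle$ are at least constant multiples of $r_0$, $r_1$ and $r_2$. Lemma 10 gives the upper bounds.

**Lower bounds.** By Lemma 11, $\langle H\rangle$, $\langle\Gamma\rangle$ and $\langle I\rangle$ are at most $100B$ times $r_0$, $r_1$ and $r_2$. Take

$$L=\lceil(\ln N)/r_j\rceil,\qquad M=\lfloor N/(2L)\rfloor.$$

The hypotheses give $1/L+1/n\le2r_j/\ln N$ and $L\le\sqrt N\ln N+1$. Hence $\ln(M/(4e))\ge\frac14\ln N$ once $N$ exceeds an absolute constant $N_0$.

For $j=0,1$, apply Lemma 8. For $j=2$, apply Theorem 1 with $D=2$ and $\varepsilon=1/2$. In each case $1/S_j=O(Br_j/\ln N)$.

If $N\le N_0$, then $(\ln N)/r_j\le\sqrt{N_0}\ln N_0$, and ordinary decoding at speed one suffices. ∎

## Appendix D: Comparison with Greedy Decoding

Let $n\to\infty$ and then $N\to\infty$, and suppose the averages converge. Theorem 2, Lemma 10, and Lemma 8 with the parameters of Appendix B.3 give

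$$\frac{\ln N}{S_0}\to\langle H\rangle,\qquad \frac{\ln N}{S_2}\to\langle I\rangle,\qquad \langle J\rangle-o(1)\le\frac{\ln N}{S_1}\le\langle\Gamma\rangle+o(1).\tag{2}$$

### D.1 Proof of Theorem 5

For i.i.d. draft vectors, each average in (2) is an expectation over a single vector.

**Step 1: Two tokens.** Suppose there are two tokens, with gap $\sigma y$. The first wins exactly when $y+\sqrt2\,\zeta+t\eta>0$, and $P=\psi((y+\sqrt2\,\zeta)/t)$. Hence

$$H=h(F_t(y)),\qquad \Gamma=\mathbb E\,h(F_0(y+t\eta)),\qquad I=H-\mathbb E\,h(P).$$

Also $\Pr(P>w)=F_0(y-t\psi^{-1}(w))$. Since $\psi^{-1}$ of a uniform variable is logistic, $J=\Gamma$.

These are even, continuous functions of $y$. We have

$$\int_{\mathbb R}h(\psi(x))\,dx=\int_0^1\frac{h(w)}{w(1-w)}\,dw=\frac{\pi^2}3.$$

By translation invariance of Lebesgue measure, the integrals of $H,\Gamma,J,I$ over $y>0$ are therefore

$$\tfrac12\mathcal A(t),\qquad \tfrac12\mathcal A(0),\qquad \tfrac12\mathcal A(0),\qquad \tfrac12\big(\mathcal A(t)-\pi^2t/3\big).\tag{3}$$

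**Step 2: Reduction to two tokens.** Each of the four quantities is at most $H\le\min\{\ln V,\,10Ve^{-g/(2s)}\}$. Fix large $K,K'$ and consider three cases.

- *The case $g>K\sigma$.* The assumption gives $\Pr(g\le y)\le Cy$ for all $y>0$. So this case contributes at most $10Ve^{-K/(4(1+t))}\,\mathbb E e^{-g/(4s)}=O(\sigma e^{-K/(4(1+t))})$.
- *The case $g'\le K'\sigma$.* This contributes $o(\sigma)$.
- *The remaining case.* It has probability $O(K\sigma)$. By (1), a token outside the top two wins with probability at most $\delta=6Ve^{-3K'/(4(1+t))}$.

In the last case, deleting those tokens changes each of $q$, $q^G$ and $p$ by at most $\delta$ in expected total variation. It also changes $w\mapsto\Pr(P>w)$ by at most $\delta$ in $L^1$. By uniform continuity of entropy, the four quantities change by an amount that tends to zero, uniformly, as $K'\to\infty$.

On $[0,K]$, the law of $g/\sigma$ multiplied by $1/\sigma$ converges weakly to $\rho$ times Lebesgue measure. Let $\sigma\to0$, then $K'\to\infty$, then $K\to\infty$. The four averages, divided by $\rho\sigma$, converge to the values in (3).

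The same argument at $T=0$ gives $\langle H\rangle/(\rho\sigma)\to\mathcal A(0)/2$. With (2), this proves the three limits.

**Step 3: Strictness.** With two tokens, strict concavity of $h$ gives $\Gamma<H$ for every $y$. Let $Y$ be the winning token, and write $\mathsf I$ for mutual information. Since $\zeta$ and $\eta$ are independent and determine $Y$,

$$\Gamma=\mathsf I(\zeta;Y\mid\eta)=\mathsf I(\zeta;Y)+\mathsf I(\zeta;\eta\mid Y)=I+\mathsf I(\zeta;\eta\mid Y).$$

Given $Y$, the pair $(\zeta,\eta)$ is supported on an oblique half-plane, so its coordinates are dependent. Also $I>0$, because $P$ is not constant. Thus $0<I<\Gamma<H$, and integrating over $y$ gives the strict inequalities. ∎

### D.2 Proof of Theorem 6

Under $q$, the last $k$ tokens form an irreducible finite Markov chain. So the averages in (2) converge to averages under its stationary law.

Let $f(a)$ be the law of $\arg\max(a+\sigma\xi)$. As a Gaussian convolution of bounded functions, $f$ has bounded second derivatives. It is unchanged when the same constant is added to every coordinate.

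At temperature $T$ we have $q_u=\mathbb E f(d_u+TG)$, and all coordinates of $\mathbb E G$ are equal. The linear term of the Taylor expansion therefore vanishes:

$$q_u=f(d_u)+O(T^2).$$

The entries of $f(d_u)$ are positive, so the entropies and the stationary law are smooth functions of these probabilities. Hence $\langle H\rangle=H_0+O(T^2)$, where $H_0>0$ is the value at $T=0$.

Now condition on all target logits but one. With probability at least $1/2$, their maximum lies in a fixed bounded interval. Near that interval the density of the remaining logit is bounded below. So for $T\le1$, the two largest target logits are within $T$ with probability at least $c'T$.

On this event $\max_vp_u(v)\le\psi(1)$, so $H(p_u)\ge-\ln\psi(1)$. Therefore

$$0<\langle I\rangle\le H_0-c''T+O(T^2)$$

for some $c''>0$. By (2), the speed ratio tends to $H_0/\langle I\rangle$, which proves the theorem. ∎

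### D.3 Proof of Proposition 7

We use the following published fact [18]. Suppose a random variable has a log-concave density and distribution function $F$. Let $\tilde F$ be the distribution function after adding any independent random variable. Then

$$F^{-1}(b)-F^{-1}(a)\le\tilde F^{-1}(b)-\tilde F^{-1}(a)\qquad(0<a<b<1).$$

Put the Gumbel vectors in the seed. Let $d'=d+TG$ and $\hat d=F^{-1}(\tilde F(d'))$, coordinatewise. Then $\hat d$ has the law of $d$. It orders the tokens as $d'$ does, and its gaps are no larger.

Let $q'_u$ be the law of $\phi_u=\arg\max(d'_u+\sigma\xi_u)$, and let $\hat q_u$ be the corresponding law for $\hat d_u$. By exchangeability of the errors, both laws rank the tokens in this common order. Enlarging the gaps can only increase the probability that one of the top $k$ tokens wins, for every $k$. So $q'_u$ majorizes $\hat q_u$.

By the Hardy–Littlewood–Pólya and Birkhoff theorems, $\hat q_u$ is a mixture of permutations of $q'_u$. Draw a permutation $\Pi_u$ from this mixture, independently at each context. Then $\Pi_u(\phi_u)$ has law $\hat q_u$ given $d'_u$.

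Relabel the children of each context $u$ by $\Pi_u$, and assign draft logits $\hat d_u$ to the image of $u$. The relabeling at a given depth depends only on smaller depths. Hence the pairs $(\hat d_u,\Pi_u(\phi_u))$ are i.i.d. over the relabeled tree. They have the joint law of the draft logits and the greedy token in the original model.

Run any greedy decoder on the relabeled tree. To answer a query, evaluate the corresponding true context, compute $\Pi_u(\phi_u)$, and simulate target logits from their conditional law given $\hat d_u$ and this winner. The number of passes has the same law as in greedy decoding.

Undoing the relabeling returns the path that follows the tokens $\phi_u$. This is an exact sample at temperature $T$, produced by a layerwise decoder. ∎

## Appendix E: Limitations

**The error model.** Theorem 3 allows any draft model, but it assumes independent Gaussian errors of one fixed size. Real errors may be correlated, and those of feature-based drafters may grow with depth. Regularity and the margin exponent concern the generated text, so they must be checked at each temperature.

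**Constants and budgets.** The constants in Theorem 3 are not optimized. Theorems 2, 5 and 6 are large-budget statements, and our one-sample bound loses a factor of order $V$ in the budget. We do not show that sampling beats greedy decoding with present drafters at budgets near 60.

**Cost model.** We count target passes and treat drafting and calibration as free. We report no experiments and make no claim about wall-clock time.
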